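# Best Arm Identification with Bounded Regret: Superposed Arms and Classical Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying the best arm of a bandit with confidence $1-\delta$ is known to cost cumulative regret proportional to $\log(1/\delta)$, with the Lai–Robbins constant. We show that this cost disappears if the agent may choose its arm in quantum superposition, even though every round still pays one ordinary, measured reward and regret keeps its usual definition. For $K$ Bernoulli arms with means in $[1/4,3/4]$ and gap $\Delta$, the minimal worst-case regret of identification is $\Theta(K^{4/5}/\Delta)$, uniformly over $\delta\le 1/8$. Run without a stopping rule, the same algorithm has bounded regret over an infinite horizon and attains the minimax regret, which we prove to be $\Theta(\min\{T,K^{2/5}\sqrt T\})$. Bounded regret also holds for Gaussian rewards and other single-parameter exponential families.

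## 1. Introduction

In a stochastic multi-armed bandit, an agent learns about an arm by pulling it, and pays regret whenever that arm is suboptimal. Two lower bounds describe the price of learning over $T$ rounds. On a fixed instance $\mu$, a consistent algorithm asymptotically pays at least $\mathrm I^*(\mu)\log T$ (Lai and Robbins, 1985), where
$$\mathrm I^*(\mu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.$$
In the worst case, the price is of order $\sqrt{KT}$ (Auer et al., 2002).

Yang, Tan and Jin (2026) asked how much regret is needed to *identify* the best arm with confidence $1-\delta$. They proved that the answer is asymptotically $\mathrm I^*(\mu)\log(1/\delta)$. They left open the worst-case regret of identification, and the reason why the Lai–Robbins constant reappears. Their analysis rests on a feature that separates regret from sample complexity: pulls of the best arm are free, and an optimal algorithm must take very many of them.

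We show that this feature has a much stronger consequence when the choice of arm is coherent. To rule out an instance $\lambda$ in which arm $i$ is best, a classical agent needs many pulls of arm $i$ under the *true* instance $\mu$. For a coherent agent, the corresponding constraint involves the geometric mean of the numbers of pulls under $\mu$ and under $\lambda$. The pulls under $\lambda$ are free, so the agent can try to move the whole cost of verification to the alternative. The obstacle is that each reward is measured, and every such measurement disturbs the superposition.

**Main contributions.**

(i) In Section 3, we prove that coherent algorithms for Bernoulli arms need regret $\Omega(K^{4/5}/\Delta)$ for identification, and $\Omega(\min\{T,K^{2/5}\sqrt T\})$ over $T$ rounds.

(ii) In Sections 4 and 5, we design and analyze Zeno Find-and-Verify (ZFV), which matches both bounds up to absolute constants. Its regret is bounded uniformly in $\delta$ and in $T$, without knowledge of the means or the gaps. For other exponential families its regret is $O(K\log(2K)/\Delta)$.

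(iii) In Section 6, we compare these results with the classical ones. The three lower bounds above all depend on the choice of arm being classical. Classical rewards alone imply none of them.

**Related work.** The interplay between regret and identification is also studied by Degenne et al. (2019) and Qin and Russo (2024). Classical agents can have bounded regret when given side information, such as the optimal mean and the gap (Bubeck et al., 2013).

Speed-ups for quantum multi-armed bandits have typically used a unitary reward oracle and its inverse, with rewards left unmeasured. In that setting, Wang et al. (2021) identify the best arm with quadratically fewer queries by superposing arms. Wan et al. (2023) select arms classically and obtain regret $O(K\log T)$, and Liu, Li and Lui (2026) show that the minimax rate there is $\Theta(K\log(1+T/K))$.

Closest to our question, Buchholz, Kübler and Schölkopf (2025) allow superposed arms, but let the environment draw the rewards of *all* arms afresh before each query. Extending Regev and Schiff (2008), they show that the classical sample complexity cannot be improved. In our model only the reward that is paid is generated, and the conclusion is different.

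Our basic test adapts the Zeno form of interaction-free measurement (Elitzur and Vaidman, 1993; Kwiat et al., 1995), which Lin and Lin (2016) brought into query complexity. Our pull counts are the Las Vegas complexities of Belovs and Yolcu (2023).

## 2. Problem Setup and Preliminaries

**Multi-armed bandits.** There are $K\ge2$ arms, with means $\mu_1,\dots,\mu_K$ in a known compact interval $I$. An arm of mean $u$ has reward density $p_u$ with respect to a measure $\rho$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\Delta$ be the difference between the two largest means. We consider two settings.

- **(B)** Rewards are Bernoulli and $I=[1/4,3/4]$. We put $\kappa=K^{4/5}$.
- **(E)** Rewards come from a canonical single-parameter exponential family with natural parameter space $\mathbb R$ and bounded variances, for example Gaussians of known variance. We put $\kappa=K\log(2K)$.

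After rescaling, we assume that all variances and the length of $I$ are at most $1/2$. Rewards are then sub-Gaussian with variance proxy $1/2$.

**Coherent arm selection.** The agent has a quantum memory that contains an arm register with basis $\{|i\rangle:i\in[K]\}$. Before each round it may apply unitaries and measurements with countably many outcomes, chosen from its classical history. Discarded systems are regarded as unused parts of the memory.

Suppose that round $t$ begins in the state $\sum_i|i\rangle|\Phi_i\rangle$, and put $w_t(i)=\|\Phi_i\|^2$. The environment pays a classical reward $X_t$ with density $\sum_iw_t(i)p_{\mu_i}$. The state then becomes proportional to
$$\sum_i\sqrt{p_{\mu_i}(X_t)}\,|i\rangle|\Phi_i\rangle. \tag{1}$$
This is Bayes' rule applied to amplitudes. If the register always holds a definite arm, the model is exactly the classical bandit.

In setting (B), write $\psi_u=\sqrt{1-u}\,|0\rangle+\sqrt u\,|1\rangle$. A round applies $|i\rangle\mapsto|i\rangle\otimes\psi_{\mu_i}$ and measures the new qubit at once. The agent has no inverse and no access to that qubit before the measurement.

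**Best arm identification with minimal regret.** As usual, $R(t)=\sum_{s\le t}(\mu^*-X_s)$. We call $N_i(t)=\sum_{s\le t}w_s(i)$ the number of pulls of arm $i$. The conditional mean of $X_t$ is $\sum_iw_t(i)\mu_i$, so
$$\mathbb E[R(\tau)]=\sum_i\Delta_i\,\mathbb E[N_i(\tau)]$$
for every integrable stopping time $\tau$. For other stopping times we take the right side as the definition.

An algorithm is *$\delta$-PAC* if, on every instance with $\Delta>0$, it stops at an almost surely finite time $\tau_\delta$ and recommends a suboptimal arm with probability at most $\delta$.

**Other notations.** The letters $C,c$ denote positive constants that may change from line to line. They are absolute in (B), and depend only on the family and on $I$ in (E). The imaginary unit is $\mathrm i$. We write $B(u,u')=\langle\psi_u,\psi_{u'}\rangle$, and $\mathsf R_\vartheta$ for the real rotation of a qubit by the angle $\vartheta$.

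## 3. Lower Bound

We first state what no coherent algorithm can achieve.

**Theorem 1 (Lower bound).** *In setting (B), the following hold for all $K\ge2$.*

*(a) For $\delta,\epsilon\in(0,1/8]$, every $\delta$-PAC algorithm has an instance with $\epsilon\le\Delta\le2\epsilon$ on which $\mathbb E[R(\tau_\delta)]\ge cK^{4/5}/\epsilon$.*

*(b) For $T\ge1$, every algorithm that plays $T$ rounds has an instance on which $\mathbb E[R(T)]\ge c\min\{T,K^{2/5}\sqrt T\}$.*

The proof is in Appendix B. It starts from the inner-product identity of the quantum adversary method (Ambainis, 2002; Belovs and Yolcu, 2023), which by a direct application gives only $\sqrt K$. Two further constraints raise the exponent.

**Proof sketch of Theorem 1.** Take $\epsilon$ constant, and raise one arm from mean $1/2$ to an unknown mean $y$. Rewards are visible, so we may halt the agent when their total becomes unusually large. This limits it to $O(\sqrt T)$ pulls of the raised arm.

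Next, the parts of the state that pull this arm are nearly orthogonal for values of $y$ much more than $T^{-1/4}$ apart. To detect all these values, the agent must pull a typical arm $\Omega(T^{-1/4})$ times when nothing is raised. Hence $T\gtrsim KT^{-1/4}$, that is, $T\gtrsim K^{4/5}$.

## 4. The Zeno Find-and-Verify Algorithm

ZFV works in phases. Each phase finds a leader $a$, and then verifies it by checks that take more and more time but cost less and less regret. Both parts call a subroutine $\mathrm{Probe}(a,s,v,q)$, which looks for an arm with mean near $\mu_a+v2^{-s}$. The parameter $q\ge1$ trades time for regret.

**Algorithm 1: ZFV, with input $\delta\in[0,1)$.** For $r=0,1,2,\dots$, run the following phase.

1. *Find.* Set $a=1$. For $s=0,\dots,r$, run stage $s$: with $q=10(r-s+1)$, call $\mathrm{Probe}(a,s,v,q)$ $q$ times for each $v\in\{6,\dots,12\}$. If any arm was returned, replace $a$ by an arm returned with the largest $v$.
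2. *Verify.* Let $J_r=\lceil\log_2((r+1)(r+2)/\delta)\rceil$, with $J_r=\infty$ if $\delta=0$. For $j=1,\dots,J_r$, put $r_j=r+\lfloor\frac14\log_2j\rfloor$ and run check $j$. The check calls $\mathrm{Probe}(a,s,v,10j^{4/3}(r_j-s+1))$ for all $0\le s\le r_j$ and $6\le v\le12$, and also for $s=r_j$ and $0\le v\le5$. If any arm is returned (an *alarm*), go to the next phase.
3. If there was no alarm, stop and recommend $a$.

In (B), let $M=\lceil qK^{1/5}\rceil$ and $c_0=200$. In (E), let $M=\lceil q\rceil$, and let $c_0\ge200$ be an integer fixed in Appendix E. Put $h=2^{-s}$ and $\eta=h/(c_0M)$.

**Algorithm 2: $\mathrm{Probe}(a,s,v,q)$.**

1. Pull $a$ for $n_0=c_0^3M^4h^{-2}$ rounds. Let $\hat\mu$ be the empirical mean, clipped to $I$.
2. Let $Y=\{y\in I\cap(\min I+\eta\mathbb Z):|y-\hat\mu-vh|\le2h\}$. A *test* is a pair $(i,y)$ with $i\ne a$ and $y\in Y$. Run Screen on these tests, obtaining a list of at most $D$ arms.
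3. Let $H=\lceil8(q+\log D)\rceil$. For each listed arm $b$ in turn, run a classical *duel*. Pull $b$ and $a$ in pairs, and let $Z_t$ be the sum of $X^b-X^a-(v-5)h$ over the first $t$ pairs. Reject $b$ as soon as $Z_t\le-2/h$. If $b$ survives $Hh^{-2}$ pairs, return it.
4. If all listed arms are rejected, return nothing.

Only Screen uses superposition. We give it here for (B), and in Appendix E for (E). Put $Q=c_1M^2$ and $D=Q+4K/M^2$, where $c_1$ is an absolute integer fixed in Appendix D.3.

**Algorithm 3: Screen.** Each test starts *live*, with its own qubit in state $|0\rangle$. Repeat the following step $M^2$ times.

1. Apply $\mathsf R_\vartheta$, with $\vartheta=\pi/(2M^2)$, to each live qubit.
2. Measure whether more than $Q$ live qubits equal $1$. If so, *abort*: retire all tests and leave the loop.
3. For $k=0,\dots,s$, run $\mathrm{Filter}(4^k,\,c_0^2M^22^{s+k})$.

Finally, measure the live qubits and list the arms of the tests found in state $1$. Append $\lfloor4K/M^2\rfloor$ independent uniform draws from $[K]\setminus\{a\}$.

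To describe Filter, let $E$ be the set of live tests whose qubit is $1$. This set is not measured, and operations that depend on it are controlled operations. Create $L=Qn+m$ slots. Give the first $n|E|$ slots to the tests in $E$, in a fixed order and $n$ slots each, and label these slots by the tests' arms. Label all other slots $a$. Write $A_k(E)$ for the label of slot $k$.

**Algorithm 4: $\mathrm{Filter}(n,m)$.**

1. Prepare the uniform superposition of permutations $\sigma$ of $[L]$. For $t=1,\dots,L$, write $A_{\sigma(t)}(E)$ in the arm register, receive a reward $x_t$, and uncompute the register.
2. For $z\in\{0,1\}^{Qn}$, let $\Sigma_z=\{\sigma:x_{\sigma^{-1}(k)}=z_k\text{ for all }k\le Qn\}$. Map the normalized uniform superposition over each nonempty $\Sigma_z$ to $|z\rangle$. This yields one qubit for each of the first $Qn$ slots.
3. Give each live test a private register in state $\psi_{\hat\mu}^{\otimes n}$. For each test in $E$, swap this register with the qubits of its slots. Discard all slot qubits.
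4. For $(i,y)\in E$, apply to each private qubit the rotation taking $\psi_y$ to $\psi_{\hat\mu}$. For every live test, measure whether its private register is in state $\psi_{\hat\mu}^{\otimes n}$, and retire the test if it is not. Discard the private registers.

**Remark.** Several ingredients have precedents. Separating search from verification follows Karnin (2016). Serving many weak queries by truncating to low Hamming weight follows Cleve et al. (2009). Hiding one reward among many by shuffling is the idea of shuffled differential privacy (Cheu et al., 2019), and Aaronson and Rothblum (2019) relate such privacy to gentle measurement.

## 5. Theoretical Analysis of ZFV

### 5.1 Main Results

**Theorem 2.** *In both settings, ZFV is $\delta$-PAC for every $\delta\in(0,1)$. On every instance with $\Delta>0$,*
$$\mathbb E[R(\tau_\delta)]\le\frac{C\kappa}{\Delta},\qquad \mathbb E[\tau_\delta]\le\frac{C\kappa}{\Delta^2}\log^9\!\Big(\frac{\log(12/\Delta)}{\delta}\Big).$$
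*With $\delta=0$, ZFV never stops, and $\mathbb E[R(T)]\le C\kappa/\Delta$ for all $T$. In setting (B) it then also satisfies $\mathbb E[R(T)]\le CK^{2/5}\sqrt T$ for all $T$ and all instances.*

Together with Theorem 1, this determines both worst-case rates.

**Corollary 3.** *In setting (B), uniformly over $K\ge2$, $T\ge1$ and $\delta,\epsilon\in(0,1/8]$,*
$$\inf_{\delta\text{-PAC}}\ \sup_{\mu:\Delta\ge\epsilon}\mathbb E_\mu[R(\tau_\delta)]=\Theta\Big(\frac{K^{4/5}}{\epsilon}\Big),\qquad \inf\ \sup_\mu\mathbb E_\mu[R(T)]=\Theta\big(\min\{T,K^{2/5}\sqrt T\}\big).$$

### 5.2 Technical Challenges and Proof Outline

Define the *loss* of a subroutine with leader $a$ as $\sum_i(\mu_a-\mu_i)_+\mathbb E[N_i]$, where $N_i$ counts the pulls made by that subroutine. Its regret is at most its loss plus $\Delta_a$ times its duration. Appendix C derives Theorem 2 from the following proposition, which is proved in Appendices D and E.

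**Proposition 4.** *Let $0\le v\le12$ and $\ell=\mu_a+vh$. Then $\mathrm{Probe}(a,s,v,q)$ has the following properties.*

- **(P1)** *It lasts at most $C\kappa q^5h^{-2}$ rounds. In (B), it lasts at least $\kappa h^{-2}$ rounds.*
- **(P2)** *If some $i\ne a$ has $|\mu_i-\ell|\le h$, it returns an arm with probability at least $1/2$.*
- **(P3)** *For $x\ge1$, it returns an arm of mean at most $\ell-(5+x)h$ with probability at most $e^{-qx}$.*
- **(P4)** *Its loss is at most $C\kappa q^5/h$. If $\mu_i\le\ell-6h$ for all $i\ne a$, its loss is at most $C\kappa/(qh)$.*

No classical procedure can combine (P2) with the second half of (P4): the power stays at least $1/2$ while the loss tends to zero.

To see the mechanism, take $h$ constant. If $\mu_i$ is far from $y$, the filters hold the qubit of test $(i,y)$ near $|0\rangle$. Its amplitude on $|1\rangle$ stays $O(M^{-2})$, so all the tests of arm $i$ together pull it $O(1/M)$ times. If $|\mu_i-y|\le\eta$, the filters do almost nothing, and the qubit rotates to $|1\rangle$ after about $M^2$ pulls of arm $i$.

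The first challenge is that the rewards must not reveal those $M^2$ pulls. We hide them in the fluctuations of about $M^4$ pulls of the leader, which are free when the leader is correct. The same rounds must carry the $K/M$ pulls of all the other tests. The balance $M^4=K/M$ gives the exponent $4/5$.

The second challenge is that all tests share these rounds, and the total disturbance they cause is large. We prove that their interaction is *exactly* a pair of common random phases. Given those phases, the filters act on the tests independently.

## 6. Discussion: Comparisons to Related Problems

The table compares the two models in setting (B).

| Quantity | Classical choice | Coherent choice |
|---|---|---|
| Identification, fixed instance, $\delta\to0$ | $\sim\mathrm I^*(\mu)\log(1/\delta)$ | bounded |
| Identification, worst case with $\Delta\ge\epsilon$ | $\Omega(K\epsilon^{-1}\log(1/\delta))$ | $\Theta(K^{4/5}/\epsilon)$ |
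| Regret, fixed instance, $T\to\infty$ | $\sim\mathrm I^*(\mu)\log T$ | bounded |
| Regret, worst case, $T\ge K$ | $\Theta(\sqrt{KT})$ | $\Theta(K^{2/5}\sqrt T)$ |

**Cumulative regret minimization.** Both classical logarithmic bounds come from one identity: the evidence against an alternative $\lambda$ that changes arm $i$ equals $\mathbb E_\mu[N_i]\,\mathrm{kl}(\mu_i,\lambda_i)$. Its coherent counterpart is (2) below, in which the pulls under $\lambda$ also contribute. The two logarithms disappear together, and one algorithm removes both.

**Scope of the model.** Equation (1) assumes that the environment retains nothing about the arm beyond the reward. This can describe a probe sent coherently through several devices, but not a trial with human participants. If the environment records the arm, the weights act as ordinary randomization and the classical lower bounds apply.

## 7. Conclusions and Future Work

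With coherent arm selection, the best arm can be certified at any confidence level for a fixed amount of regret, although every reward is measured. For Bernoulli arms we determined this amount up to constants in the worst case.

Three questions remain open. We have not found the instance-wise counterpart of $\mathrm I^*(\mu)$, or the optimal dependence on $K$ for Gaussian rewards. We also do not know whether bounded regret is compatible with $O(\log(1/\delta))$ rounds. Our constants, which are large, and the exponent $9$ have not been optimized.

## Appendix A. Auxiliary Results

**Lemma 5.** *For $u,u'\in[1/4,3/4]$, we have $\frac12(u-u')^2\le1-B(u,u')\le(u-u')^2$.*

*Proof.* We have $1-B=\frac12(u-u')^2(1/A+1/A')$, where $A=(\sqrt u+\sqrt{u'})^2$ and $A'=(\sqrt{1-u}+\sqrt{1-u'})^2$. Now use $A,A'\ge1$ and $A+A'\le4$. ∎

**Lemma 6.** *Let $P_m$ be the mass function on $\mathbb Z$ of $\mathrm{Bin}(m,u)$, with $u\in[1/4,3/4]$. Let $\gamma(k)=\sum_S\sqrt{P_m(S)P_m(S+k)}\in[0,1]$. There is a random angle $\varphi$ with $\mathbb Ee^{\mathrm ik\varphi}=\gamma(k)$ for all $k\in\mathbb Z$. Moreover, $1-\gamma(k)\le3k^2/m$.*

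*Proof.* Give $\varphi$ the density $\frac1{2\pi}|\sum_S\sqrt{P_m(S)}e^{\mathrm iS\varphi}|^2$.

The quantity $2(1-\gamma(k))$ is the squared Euclidean distance between $\sqrt{P_m}$ and its shift by $k$. By the triangle inequality, it suffices to treat $k=1$. We have $P_m(S)+P_m(S-1)\ge P_{m+1}(S)$ and
$$P_m(S)-P_m(S-1)=P_{m+1}(S)\,\frac{(m+1)u-S}{(m+1)u(1-u)}.$$
Since $(\sqrt A-\sqrt{A'})^2\le(A-A')^2/(A+A')$, summing over $S$ gives $2(1-\gamma(1))\le1/((m+1)u(1-u))\le6/m$. ∎

**Lemma 7.** *If $|\zeta|\le1$ and $\vartheta=\pi/(2n)$, then $|\langle1|(\mathrm{diag}(1,\zeta)\mathsf R_\vartheta)^n|0\rangle|\ge1-n|1-\zeta|$.*

*Proof.* All factors are contractions, so replacing each $\mathrm{diag}(1,\zeta)$ by the identity changes the product by at most $n|1-\zeta|$ in norm. Finally, $\mathsf R_\vartheta^n|0\rangle=|1\rangle$. ∎

## Appendix B. Proof of Theorem 1

Let $\mu^0$ have all means $1/2$, and let $\mu^{i,y}$ be obtained from it by changing the mean of arm $i$ to $y$. Draw $i$ uniformly from $[K]$ and $y$ uniformly from $[\frac12+\epsilon,\frac12+2\epsilon]$, where $\epsilon\le1/8$.

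**Lemma 8.** *There is an absolute $c_*>0$ such that an algorithm using at most $T\le c_*K^{4/5}\epsilon^{-2}$ rounds on $\mu^{i,y}$ outputs $i$ with probability at most $3/4$, averaged over $(i,y)$.*

*Proof.* The case $T=0$ is trivial, so let $T\ge1$.

*Step 1: limiting the pulls of the raised arm.* Modify the algorithm so that it halts with a special output $\star$ as soon as $S_t=\sum_{s\le t}(X_s-\frac12)\ge5\sqrt T$. Let $\tau\le T$ be its new stopping time. Under $\mu^0$, Kolmogorov's inequality bounds the probability of $\star$ by $1/100$. Under $\mu^{i,y}$, we have $(y-\frac12)\mathbb E[N_i(\tau)]=\mathbb E[S_\tau]\le6\sqrt T$. Hence
$$\mathbb E_{\mu^{i,y}}[N_i(\tau)]\le\bar N:=6\sqrt T/\epsilon.$$

*Step 2: the inner-product identity.* Defer all measurements, keeping each outcome and each reward in a register that is afterwards used only as a control. The agent's operations become isometries that do not depend on the instance. A round applies $|j\rangle\mapsto|j\rangle\otimes\psi_{\mu_j}$ to the branches that have not stopped.

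Fix $i$, and let $\Psi_y$ be the final state under $\mu^{i,y}$. Let $u_y$ be the direct sum, over the rounds, of the components that have not stopped and hold $i$ in the arm register. Then $\|u_y\|^2=\mathbb E_{\mu^{i,y}}[N_i(\tau)]$. A round multiplies the inner product of these components by $B(y,y')$ and preserves the rest of the inner product. Summing over the rounds gives
$$1-\langle\Psi_y,\Psi_{y'}\rangle=(1-B(y,y'))\,\langle u_y,u_{y'}\rangle. \tag{2}$$
This also holds for $y=1/2$, which corresponds to $\mu^0$.

*Step 3: averaging over the unknown mean.* Let $y,y'$ be independent draws. By Step 1, (2) and Lemma 5, we have $|\langle u_y,u_{y'}\rangle|\le\min\{\bar N,4/(y-y')^2\}$. Thus
$$\mathbb E|\langle u_y,u_{y'}\rangle|\le\frac1\epsilon\int_{\mathbb R}\min\{\bar N,4/x^2\}\,dx=\frac{8\sqrt{\bar N}}\epsilon.$$
Apply (2) again, now with $1-B(\frac12,y)\le4\epsilon^2$:
$$\begin{aligned}\mathbb E_y\|\Psi_{1/2}-\Psi_y\|^2&=2\,\mathrm{Re}\,\big\langle u_{1/2},\,\mathbb E_y[(1-B(\tfrac12,y))u_y]\big\rangle\\&\le8\epsilon^2\|u_{1/2}\|\big(8\sqrt{\bar N}/\epsilon\big)^{1/2}\le36\,\epsilon^{5/4}T^{1/8}\|u_{1/2}\|.\end{aligned}$$
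The quantities $\|u_{1/2}\|^2$ sum to at most $T$ over $i$. The average of the last bound over $i$ is therefore at most $36(T\epsilon^2)^{5/8}K^{-1/2}\le36c_*^{5/8}$. Choose $c_*$ so that this equals $1/25$.

The total variation distance between the two output laws is at most $\|\Psi_{1/2}-\Psi_y\|$. So the modified algorithm outputs $i$ or $\star$ with average probability at most $1/K+1/100+1/5<3/4$. This also bounds the probability that the original algorithm outputs $i$. ∎

**Part (a).** Let $T=\lfloor c_*K^{4/5}\epsilon^{-2}\rfloor+1$, draw $U$ uniformly from $[T]$, and run the $\delta$-PAC algorithm. If it stops before round $U$, output its recommendation. Otherwise, measure the arm register prepared for round $U$ and output the result.

This procedure uses at most $T-1$ rounds. On $\mu^{i,y}$, it errs with probability at most $\delta+\mathbb E[R(\tau_\delta)]/(\epsilon T)$. By Lemma 8, the average regret is at least $(\frac14-\delta)\epsilon T\ge c_*K^{4/5}/(8\epsilon)$.

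**Part (b).** Use the same procedure with the given $T$ and $\epsilon=\min\{1/8,(c_*K^{4/5}/T)^{1/2}\}$. The average regret is at least $\epsilon T/4$. ∎

## Appendix C. Proof of Theorem 2

Every call to Probe starts with fresh memory, so Proposition 4 applies conditionally on the past. The next two lemmas are conditional on phase $r$ being reached.

**Lemma 9.** *Find lasts at most $C\kappa4^r$ rounds and has expected regret at most $C\kappa2^r$. Its output satisfies $\mathbb E[\Delta_a]\le7\cdot2^{-r}$ and $\mathbb P(\Delta_a>6\cdot2^{-r})\le1/100$.*

*Proof.* Let $g_s$ be the gap of the leader after stage $s$, with $g_{-1}\le1/2$. Let $F$ be the first stage with $g_s>6\cdot2^{-s}$, if there is one. Consider stage $s$, and write $k=r-s+1$, $q=10k$ and $h=2^{-s}$.

Suppose that $g_{s-1}\le12h$. By (P3), except with probability $7qe^{-q}$, every arm returned with offset $v$ has mean above $\mu_a+(v-6)h\ge\mu_a$. On this event the gap does not increase, which settles the case $g_{s-1}\le6h$.

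If $g_{s-1}>6h$, then (P2) applies to the offset $v=\lceil g_{s-1}/h\rceil$. Except with a further probability $2^{-q}$, an arm is returned with this offset, and the new leader has mean above $\mu^*-6h$. Hence
$$\mathbb P(F=s)\le2^{-10k}+70ke^{-10k}\le200^{-k}.$$
Summing over $s$ proves the last claim.

For any leader and any $v\ge6$, integrating (P3) shows that a returned arm $b$ has $\mathbb E(\mu_a-\mu_b)_+\le he^{-q}/q$, where the variable is zero if nothing is returned. Thus $\mathbb E(g_s-g_{s-1})_+\le7he^{-q}\le200^{-k}2^{-s}$. Since
$$g_s\le6\cdot2^{-s}+\sum_{s'\le s}\Big(12\cdot2^{-s'}\mathbf 1\{F=s'\}+(g_{s'}-g_{s'-1})_+\Big),$$
we obtain $\mathbb Eg_s\le6\cdot2^{-s}+13\sum_{s'\le s}2^{-s'}200^{-(r-s'+1)}\le7\cdot2^{-s}$.

By (P1) and (P4), stage $s$ lasts at most $C\kappa k^64^s$ rounds. Its expected regret is at most $C\kappa k^6(2^s+4^s\,\mathbb Eg_{s-1})\le C\kappa k^62^s$. Summing over $s\le r$ completes the proof. ∎

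**Lemma 10.** *Given the leader $a$, Verify has expected regret at most $C\kappa(2^r+4^r\Delta_a)$, even if $J_r=\infty$. If $\Delta_a>0$, each check raises an alarm with probability at least $1/2$. If $\Delta_a=0$ and $6\cdot2^{-r}\le\Delta$, the probability of any alarm is at most $1/1000$.*

*Proof.* Put $h_j=2^{-r_j}$. By (P1) and (P4), check $j$ lasts at most $C\kappa j^84^r$ rounds and has regret at most $C\kappa j^8(2^r+4^r\Delta_a)$.

Suppose that $\Delta_a>0$. Either $\Delta_a\le12h_j$, or $6\cdot2^{-s}<\Delta_a\le12\cdot2^{-s}$ for some $0\le s<r_j$. In both cases (P2) applies to one of the probes of check $j$. This proves the second claim.

Call check $j$ *easy* if $\Delta_a=0$ and $6h_j\le\Delta$. In an easy check, every probe has $\mu_i\le\ell-6h$ for all $i\ne a$. By (P4), the regret of the check is at most
$$C\kappa j^{-4/3}\sum_{s\le r_j}2^s\le C\kappa2^rj^{-13/12},$$
which is summable in $j$. By (P3), the probability that some easy check raises an alarm is at most $13\sum_{j,k\ge1}e^{-10jk}<1/1000$. This proves the third claim.

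Now let check $j$ not be easy. We claim that it is reached with probability at most $2^{-\lfloor j/4096\rfloor}$. If $\Delta_a>0$, this follows from the second claim. Otherwise $\Delta<6h_j$, and every $j'\le j/4096$ has $h_{j'}\ge8h_j>\Delta$. By (P2) with $v=0$, each such check raises an alarm with probability at least $1/2$.

Since $\sum_jj^82^{-\lfloor j/4096\rfloor}<\infty$, the first claim follows. ∎

**Proof of correctness.** By Lemma 10, phase $r$ recommends a suboptimal arm with probability at most $2^{-J_r}\le\delta/((r+1)(r+2))$. These bounds sum to $\delta$. Almost sure termination follows from the bound on $\mathbb E[\tau_\delta]$ below.

**Proof of cumulative regret.** By Lemmas 9 and 10, phase $r$, if reached, has expected regret at most $C\kappa2^r$. Let $r^*$ be the least integer with $6\cdot2^{-r^*}<\Delta$, so that $2^{r^*}\le12/\Delta$. A phase $r\ge r^*$ raises an alarm with probability at most $1/100+1/1000<1/16$. Phase $r$ is thus reached with probability at most $16^{-(r-r^*)_+}$. For every $\delta\in[0,1)$, the total expected regret is at most
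$$C\kappa\sum_{r\ge0}2^r16^{-(r-r^*)_+}\le\frac{C\kappa}\Delta.$$

In (B), (P1) shows that phase $r\ge1$ cannot begin until $\kappa4^{r-1}$ rounds have passed. For $T\ge\kappa$, summing $C\kappa2^r$ over the phases that can begin by time $T$ gives $C\sqrt{\kappa T}$. This does not require $\Delta>0$. For $T<\kappa$, the regret is at most $T\le\sqrt{\kappa T}$.

**Proof of sample complexity.** Phase $r$ lasts at most $C\kappa4^rJ_r^9$ rounds, and $J_r\le J_{r^*}+2(r-r^*)_+$. Weighting by $16^{-(r-r^*)_+}$ and summing gives $\mathbb E[\tau_\delta]\le C\kappa4^{r^*}J_{r^*}^9$, which implies the stated bound. ∎

## Appendix D. Proofs of Supporting Lemmas for Theorem 2

Fix a call to Probe and put $\xi=|\hat\mu-\mu_a|$. Call an arm $i\ne a$ a *target* if $|\mu_i-\ell|\le h$, *near* if $|\mu_i-\ell|<4h$, and *far* if it is not near. For a test $(i,y)$, write $d=|\mu_i-y|$. The definition of $Y$ gives
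$$|Y|\le5c_0M,\qquad(\mu_a-\mu_i)_+\le d+2h+\xi. \tag{3}$$
If $\xi\le\eta$, then every target has a test with $d\le\eta$, and every test of a far arm has $d\ge h$.

**Lemma 11.** *We have $D(q+\log D)\le C\kappa q^5$. Given $\hat\mu$, Screen has the following properties.*

*(a) It lasts at most $C\kappa q^5h^{-2}$ rounds, and its loss is at most $C\kappa q^5(1+\xi/h)/h$.*

*(b) If $\xi\le\eta$ and there is a target, the list contains a near arm with probability at least $0.8$.*

*(c) If $\xi\le\eta$ and all arms other than $a$ are far, its loss is at most $C\kappa/(qh)$ and the expected length of the list is at most $C\kappa/q$.*

Lemma 11 is proved in Appendix D.3 for (B), and in Appendix E for (E).

### D.1 Proof of Proposition 4

Sub-Gaussianity and $M\ge q$ give
$$\mathbb P(\xi>\eta)\le2e^{-c_0q^2},\qquad\mathbb E(1+\xi/h)^2\le4. \tag{4}$$
The increments of a duel have mean $\mu_b-\ell+5h$ and variance proxy $1$.

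**(P1).** Estimation takes $n_0\le C\kappa q^5h^{-2}$ rounds, and the duels take at most $2DHh^{-2}$. Lemma 11 gives the upper bound. In (B), $n_0\ge\kappa h^{-2}$.

**(P2).** For a near arm, the increments have mean at least $h$, so $e^{-2hZ_t}$ is a supermartingale. The arm is therefore rejected with probability at most $e^{-4}$. By (4) and Lemma 11(b), some arm is returned with probability at least $0.99\cdot0.8\cdot0.98>1/2$.

**(P3).** If $\mu_b\le\ell-(5+x)h$, the increments have mean at most $-xh$. The arm survives with probability at most
$$\exp\Big(-\frac{(Hx-2)^2}{2H}\Big)\le e^{-Hx^2/8}\le\frac{e^{-qx}}D.$$
Take a union bound over the list.

**(P4).** If $\mu_b>\ell-6h$, then $\mu_a-\mu_b\le6h$, and the duel has loss at most $6H/h$. Otherwise the increments have mean $-\omega$ with $\omega\ge h$. The expected number of pairs is then at most
$$\sum_{t\ge0}\mathbb P(Z_t>-2/h)\le1+\frac4{h\omega}+\sum_{t\ge1}e^{-t\omega^2/8}\le1+\frac{12}{h\omega}.$$
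Since $\mu_a-\mu_b\le\min\{1/2,6\omega\}$, such a duel has loss at most $73/h$.

The first bound in (P4) now follows from Lemma 11(a) and (4). For the second, Lemma 11(c) bounds the loss on the event $\{\xi\le\eta\}$, duels included, by $C\kappa/(qh)$. By Cauchy–Schwarz and (4), the complementary event contributes at most $C\kappa q^5e^{-c_0q^2/2}/h\le C\kappa/(qh)$. ∎

### D.2 The Effect of a Filter

Write $\psi_u^\varphi=\sqrt{1-u}\,|0\rangle+e^{\mathrm i\varphi}\sqrt u\,|1\rangle$. The rewards of a filter are not used after its Step 2, so we may average over them.

**Lemma 12.** *On states supported on $|E|\le Q$, $\mathrm{Filter}(n,m)$ is equivalent to the following operation. Angles $(\varphi,\chi)$ are drawn from a law that depends only on $m,\mu_a,\hat\mu$. Then each live test $(i,y)$ separately undergoes the measurement with Kraus operators*
$$\mathrm{diag}(1,\zeta)\quad(\text{stay live}),\qquad\sqrt{1-|\zeta|^2}\,\langle1|\quad(\text{retire}),$$
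*where $\zeta=\big(e^{\mathrm i\chi}\langle\psi_y,\psi_{\mu_i}^\varphi\rangle\big)^n$. Moreover:*

*(a) The expected number of pulls of $i\ne a$ is $n$ times the expected number of its tests in $E$.*

*(b) $|\zeta|^2\le e^{-nd^2}$.*

*(c) If $i$ is a target, $d,\xi\le\eta$ and $n\le h^{-2}$, then $\mathbb E\zeta\in[0,1]$ and $1-\mathbb E\zeta\le2n\eta^2+600n/m$.*

*Proof.* *Steps 1 and 2.* Let the reward string $x$ have $S$ ones. By (1), Step 1 multiplies the amplitude of $(E,\sigma)$, for $\sigma\in\Sigma_z$, by
$$\Big(\mu_a^{S-|z|}(1-\mu_a)^{m-S+|z|}\prod_{k\le Qn}p_{\mu_{A_k(E)}}(z_k)\Big)^{1/2}.$$
This factor is constant on $\Sigma_z$, so the state lies in the subspace on which Step 2 is defined, and there Step 2 is an isometry.

We have $|\Sigma_z|=\binom m{S-|z|}S!\,(L-S)!$. The two steps therefore act as
$$|E\rangle\mapsto\binom LS^{-1/2}|E\rangle\sum_z\sqrt{P_m(S-|z|)}\prod_{k\le Qn}\sqrt{p_{\mu_{A_k(E)}}(z_k)}\;|z\rangle,$$
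where $P_m$ is the mass function of $\mathrm{Bin}(m,\mu_a)$.

Sum the resulting density matrices over the $\binom LS$ strings with $S$ ones, and then over $S$. We obtain the density matrix produced by $|E\rangle\mapsto|E\rangle\bigotimes_k\psi_{\mu_{A_k(E)}}$, with its $(z,z')$ block multiplied by $\gamma(|z|-|z'|)$. By Lemma 6, this is the same as drawing $\varphi$ and applying
$$|E\rangle\mapsto|E\rangle\bigotimes_{k\le Qn}\psi^\varphi_{\mu_{A_k(E)}}.$$

*Step 3.* Fix $\varphi$. After the swaps, the slot qubits are in the state
$$G_j=\psi_{\hat\mu}^{\otimes j}\otimes(\psi_{\mu_a}^\varphi)^{\otimes(Qn-j)},\qquad j=n|E|.$$
Let $\varrho=\langle\psi^\varphi_{\mu_a},\psi_{\hat\mu}\rangle$. Discarding these qubits multiplies the $(E,E')$ block by $\langle G_{j'},G_j\rangle$. This equals $\varrho^{\,j-j'}$ for $j\ge j'$, and $\bar\varrho^{\,j'-j}$ otherwise.

Let $\chi$ have the Poisson density $(1-|\varrho|^2)/(2\pi|e^{\mathrm i\chi}-\varrho|^2)$, or let $\chi=\arg\varrho$ if $|\varrho|=1$. Then $\mathbb E[e^{\mathrm ik\chi}\mid\varphi]=\varrho^k$ for $k\ge0$. Discarding is thus equivalent to applying the phase $e^{\mathrm i\chi n|E|}$, which is one factor $e^{\mathrm i\chi n}$ for each test in $E$.

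*Step 4.* A test outside $E$ passes with amplitude $1$. A test in $E$ passes with amplitude $\langle\psi_y,\psi^\varphi_{\mu_i}\rangle^n$. This proves the representation.

Averaged over its reward, a round leaves the distribution of $(E,\sigma)$ unchanged. Each slot is used exactly once, which gives (a). Part (b) follows from $|\zeta|\le B(y,\mu_i)^n$ and Lemma 5.

For (c), write
$$\langle\psi_y,\psi^\varphi_{\mu_i}\rangle=B(y,\mu_i)\,\mathbb E_Ue^{\mathrm i\varphi U},\qquad\varrho=B(\mu_a,\hat\mu)\,\mathbb E_{U'}e^{-\mathrm i\varphi U'},$$
with Bernoulli variables $U$ and $U'$. The odds of $U$ are the geometric mean of the odds of $y$ and $\mu_i$, so $\mathbb EU$ lies between these two means. Likewise, $\mathbb EU'$ lies between $\mu_a$ and $\hat\mu$. Hence $|\mathbb EU-\mathbb EU'|\le13h+2\eta\le14h$.

Let $W$ be a sum of $n$ independent copies of $U-U'$, with $U$ and $U'$ independent. Then $\mathbb EW^2\le n/2+196n^2h^2\le200n$. Averaging over $\chi$ and then over $\varphi$ gives
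$$\mathbb E\zeta=B(y,\mu_i)^n\,B(\mu_a,\hat\mu)^n\,\mathbb E\gamma(W).$$
Lemmas 5 and 6 now give (c). ∎

### D.3 Proof of Lemma 11 in Setting (B)

We use $K\le M^5$, $q\le M$, $M^4\le16\kappa q^4$ and $K/M\le\kappa/q$. First, $D\le CM^3$, so $D(q+\log D)\le CM^4$. The duration of Screen is at most
$$M^2\sum_{k\le s}\big(Q4^k+c_0^2M^22^{s+k}\big)\le CM^4h^{-2}.$$

Condition on the angles of all the filters, which are independent across filters. Represent the measurement in Lemma 12 by the isometry that fixes $|0\rangle$ and sends $|1\rangle$ to $\zeta|1\rangle+\sqrt{1-|\zeta|^2}\,|\text{retired at this filter}\rangle$.

The *ideal* process applies only the rotations and these isometries, so its state is a product over tests. The branch of the *real* process that has not aborted is obtained by inserting the projector onto $|E|\le Q$ after each layer of rotations.

**The Zeno bound.** In either process, let $\alpha_t$ be the norm of the component in which a given test is live and in state $1$, just after its $t$-th rotation. The projector does not increase this norm. The filters of one step multiply it by at most $e^{-d^2/(2h^2)}$, by Lemma 12(b), and the next rotation adds at most $\vartheta$. Since $1/(1-e^{-x})\le1+1/x$,
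$$\alpha_t\le\beta_{i,y}:=\min\{1,\ \vartheta(1+2h^2/d^2)\}.$$

For each $k\ge0$, at most two points of $Y$ have $k\eta\le d<(k+1)\eta$. Also $\vartheta h^2/\eta^2=\pi c_0^2/2$. Every arm therefore satisfies
$$\sum_y\beta_{i,y}^2\le\sum_y\beta_{i,y}\le2+|Y|\vartheta+2\pi c_0^2\sum_{k\ge1}k^{-2}\le C. \tag{5}$$
If $\xi\le\eta$, every far arm satisfies
$$\sum_y\beta_{i,y}^2\le9\vartheta^2|Y|\le CM^{-3}. \tag{6}$$
The constants in (5) and (6) do not depend on $c_1$.

**Parts (a) and (c).** Suppose that, with probability $p$, the real process has not aborted and a given test is in $E$ when the filters of a given step begin. By Lemma 12(a,b), the expected number of pulls for this test in this step is at most
$$p\sum_{k\le s}4^ke^{-d^2(4^k-1)/3}\le Cp\min\{h^{-2},d^{-2}\}.$$
By (3), their loss is at most $Cp(1+\xi/h)/h$. The sum of $p$ over all tests and steps is at most $M^2Q$, which proves (a).

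Under the hypotheses of (c), (6) bounds this sum by $CK/M$. It also bounds the expected length of the list by $CKM^{-3}+4KM^{-2}\le CK/M$. This proves (c).

**Part (b).** If more than $M^2$ arms are near, then $K>M^2$ and at least $3K/M^2$ uniform draws are appended. They miss all the near arms with probability at most $e^{-3}$.

Otherwise, (5) and (6) give $\sum_{i,y}\beta_{i,y}^2\le C_1M^2$ for an absolute constant $C_1$. Set $c_1=\lceil2C_1\rceil+8$. In the ideal process, $|E|$ is a sum of independent indicators. After each layer of rotations,
$$\mathbb P(|E|>Q)\le e^{-Q}\,\mathbb Ee^{|E|}\le e^{2C_1M^2-Q}\le e^{-8M^2}.$$
By telescoping over the $M^2$ projectors, the final real and ideal vectors differ in norm by at most $M^2e^{-4M^2}<0.02$.

Take a test of a target with $d\le\eta$. Let $\mathcal A$ be its final amplitude on $|1\rangle$ in the ideal process, and let $\zeta_*$ be the product of the values $\mathbb E\zeta$ over the filters of one step. By Lemma 12(c),
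$$1-\zeta_*\le\sum_{k\le s}\Big(2\cdot4^k\eta^2+\frac{600\cdot2^{k-s}}{c_0^2M^2}\Big)\le\frac{1203}{c_0^2M^2}\le\frac1{30M^2}.$$
Independence across filters gives $\mathbb E\mathcal A=\langle1|(\mathrm{diag}(1,\zeta_*)\mathsf R_\vartheta)^{M^2}|0\rangle$. Hence $\mathbb E|\mathcal A|\ge29/30$, by Lemma 7. By Jensen's inequality, the real process lists the target with probability at least
$$\mathbb E(|\mathcal A|-0.02)_+^2\ge(29/30-0.02)^2>0.8.\qquad∎$$

## Appendix E. Screen for Exponential Families

In setting (E), we replace shuffling by dilution and run the tests one after another. Put $f_u=\sqrt{p_u}$, $\lambda=(c_0M)^{-2}$, $\vartheta=\pi/(2n_0)$ and $D=K$.

Test $(i,y)$ starts with a qubit in state $|0\rangle$ and repeats the following step $n_0$ times, unless it is retired.

1. Apply $\mathsf R_\vartheta$. Prepare the arm register in $|a\rangle$ if the qubit is $0$, and in $\sqrt{1-\lambda}\,|a\rangle+\sqrt\lambda\,|i\rangle$ if it is $1$. Receive a reward $x$.
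2. Controlled on the qubit being $1$, rotate the unit vector along $\sqrt{1-\lambda}\,f_{\hat\mu}(x)|a\rangle+\sqrt\lambda\,f_y(x)|i\rangle$ to $|a\rangle$.
3. Measure the arm register, and retire the test if the result is $i$.

At the end, measure the qubit. List arm $i$, once, if one of its tests ends live and in state $1$.

**Proof of Lemma 11 in setting (E).** The duration is at most $K|Y|n_0\le CKq^5h^{-2}$, and $K(q+\log K)\le C\kappa q$.

Let $\bar p=(1-\lambda)p_{\mu_a}+\lambda p_{\mu_i}$. After the rotation, a step that the test survives acts on the qubit by $\mathrm{diag}(f_{\mu_a}(x),g(x))$. Here $g(x)$ is the component of $(\sqrt{1-\lambda}f_{\mu_a}(x),\sqrt\lambda f_{\mu_i}(x))$ along the unit vector in Step 2, so $0\le g\le\sqrt{\bar p}$. Computing the orthogonal component, a test in state $1$ is retired with probability
$$\Gamma=\int(\bar p-g^2)\,d\rho=\lambda\int\frac{(1-\lambda)p_{\hat\mu}}{(1-\lambda)p_{\hat\mu}+\lambda p_y}\,F^2\,d\rho,\qquad F=f_{\mu_i}-\frac{f_yf_{\mu_a}}{f_{\hat\mu}}.$$

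**Bounding $\Gamma$.** We claim that, with constants independent of $c_0$,
$$c\lambda(d-C_2\xi)_+^2\le\Gamma\le C\lambda(d+\xi)^2. \tag{7}$$
The natural parameter $\theta(u)$ is bi-Lipschitz on $I$. The map $\theta\mapsto e^{\theta x/2}\in L^2(\rho)$ and the log-partition function are Lipschitz on compact sets. Thus $\|f_{\mu_i}-f_y\|\le Cd$ and $\|f_y-f_yf_{\mu_a}/f_{\hat\mu}\|\le C\xi$, which gives the upper bound.

For the lower bound, fix a bounded interval $\mathcal X$ containing two points of the support of $\rho$ in its interior. On $\mathcal X$, the densities $p_u$ with $u\in I$ are bounded above and below. The fraction in the integral is therefore at least $c$ on $\mathcal X$, and there $|f_{\mu_i}-f_y|\ge c|\log(p_{\mu_i}/p_y)|$. This logarithm is affine in $x$ with slope $\theta(\mu_i)-\theta(y)$, so its norm in $L^2(\mathcal X,\rho)$ is at least $cd$. The triangle inequality completes the proof of (7).

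**Part (b).** Take a test of a target with $d\le\eta$, and put $\zeta=\int f_{\mu_a}g\,d\rho$. Then
$$1-\zeta=\tfrac12\|f_{\mu_a}-g\|^2+\tfrac12\Gamma\le\|f_{\mu_a}-\sqrt{\bar p}\|^2+\tfrac32\Gamma\le\lambda^2\chi^2(p_{\mu_i}\|p_{\mu_a})+\tfrac32\Gamma.$$
The variance bound gives $\chi^2(p_u\|p_{u'})\le\exp(\frac12(\theta(u)-\theta(u'))^2)-1\le C(u-u')^2$. Since $|\mu_i-\mu_a|\le13h$ and $\eta^2=\lambda h^2$, (7) yields
$$n_0(1-\zeta)\le Cn_0\lambda^2h^2=C/c_0,$$
with $C$ independent of $c_0$. Fix $c_0\ge\max\{200,2C_2\}$ so that this is at most $0.05$.

View the surviving branch as a vector in $\mathbb C^2\otimes L^2(\rho^{\otimes n_0})$. Its inner product with the unit vector $|1\rangle\otimes f_{\mu_a}^{\otimes n_0}$ is $\langle1|(\mathrm{diag}(1,\zeta)\mathsf R_\vartheta)^{n_0}|0\rangle$. By Lemma 7, the target is listed with probability at least $0.95^2>0.8$.

**Part (c).** Let $\alpha_t^2$ be the probability that the test is live and in state $1$ after its $t$-th rotation. The test pulls arm $i$ an expected $\lambda\sum_t\alpha_t^2$ times. As before, $\alpha_{t+1}\le\sqrt{1-\Gamma}\,\alpha_t+\vartheta$, so $\alpha_t\le2\vartheta/\Gamma$.

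Under the hypotheses of (c), we have $d\ge h\ge2C_2\xi$. Then (7) gives $\alpha_t\le Ch^2/(M^2d^2)$. By (3), the loss of the test is at most $Ch^2/(M^2d^3)\le C/(M^2h)$, and it lists its arm with probability at most $CM^{-4}$. There are at most $CKM$ tests, which proves (c).

**Part (a).** A test is retired at most once, so $\Gamma\sum_t\alpha_t^2\le1$. It therefore pulls arm $i$ at most $\min\{\lambda n_0,\lambda/\Gamma\}$ times in expectation. If $d\le h+2C_2\xi$, the first term and (3) bound its loss by $CM^2(1+\xi/h)/h$. Otherwise, the second term and (7) bound it by $C(d+\xi)/d^2\le C(1+\xi/h)/h$. Summing over the tests proves (a). ∎

## References

- S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. *STOC*, 2019.
- A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
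- A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
- S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- S. Buchholz, J. Kübler and B. Schölkopf. Multi-armed bandits and quantum channel oracles. *Quantum*, 9:1672, 2025.
- A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.
- R. Cleve, D. Gottesman, M. Mosca, R. Somma and D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. *STOC*, 2009.
- R. Degenne, T. Nedelec, C. Calauzènes and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019.
- A. Elitzur and L. Vaidman. Quantum mechanical interaction-free measurements. *Found. Phys.*, 1993.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
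- P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. Kasevich. Interaction-free measurement. *Phys. Rev. Lett.*, 1995.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.
- M. Liu, Z. Li and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319, 2026.
- C. Qin and D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.
- O. Regev and L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. *ICALP*, 2008.
- Z. Wan, Z. Zhang, T. Li, J. Zhang and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.
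- D. Wang, X. You, T. Li and A. Childs. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.
- J. Yang, V. Y. F. Tan and T. Jin. Best arm identification with minimal regret. *JMLR*, 27, 2026. arXiv:2409.18909.
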